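# Backward Conformal Prediction under Unknown Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward conformal prediction (BCP) returns a set of prescribed size together with a data-dependent miscoverage level. Under covariate shift, its finite-sample guarantees have so far required the true density ratio. We remove this requirement for ratios bounded by a known $B$. Given $M$ candidate functions, we construct an e-value that is exactly valid if some candidate is the density ratio or if some candidate is the conditional mean of the score. With $n$ labels and $N\ge n$ unlabeled inputs from each distribution, the expected report exceeds the miscoverage by $O(B/n+B\log M/\sqrt{nN})$, and we prove a matching lower bound for large lists. For $N=n$ this is the square of the rate at which the ratio can be learned. Once $N$ is of order $n\log^2M$, it is the optimal rate for a known ratio. The results extend to misspecified candidates, to classes of finite pseudo-dimension, and to weights on sorted scores.

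## 1 Introduction

In conformal prediction the user chooses a miscoverage level and the data determine the size of the prediction set (Vovk et al., 2005). Backward conformal prediction (BCP) lets the user choose the size, and obtains the level from an e-value, a nonnegative statistic with mean at most one (Gauthier et al., 2025). Meghrazi and Li (2026) carry BCP over to covariate shift. Their Theorems 1 and 2 show that weighting by the true density ratio $w$ gives an e-value, and hence a level that may be chosen after seeing the data.

The ratio is rarely known, however. For estimated weights, Meghrazi and Li identify the limiting bias of their report but obtain no finite-sample guarantee. The standard repair in conformal prediction is to add the $L^1$ error of the weights to the level (Lei and Candès, 2021; Wang and Goel, 2026). If the ratio is selected from $M$ candidates using $N$ unlabeled inputs, this error has worst-case order $\sqrt{\log M/N}$. A known ratio costs only order $1/n$ with $n$ labels.

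We construct an e-value that needs no knowledge of which candidate is correct. It is exactly valid at every sample size if the candidates include either $w$ or the conditional mean of the score. We call the excess of the expected report over the true miscoverage the *price* of validity. For $w\le B$ our price is of order
$$\frac Bn+\frac{B\log M}{\sqrt{nN}},$$
and for large lists no valid level improves on this by more than a constant factor at a fixed miscoverage. For fixed $B$, the first-order bound needs $N\asymp n^2\log M$ unlabeled inputs to reach a price of order $1/n$. Our method needs $N\asymp n\log^2M$.

The construction is sequential. Each candidate places two bets against a running doubly robust estimate, and the logarithm of the largest capital is added to the estimate. A correct candidate earns enough to cover the bias, which gives validity. We choose the running estimate so that the bettors cannot profit on average, which keeps the correction small.

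The same argument strengthens the other guarantees of Meghrazi and Li. Our report bounds the miscoverage in expectation without their covariance or non-degeneracy conditions. Their reduction to sorted scores holds with an unknown ratio, and requires only that the reliability shift be nonpositive.

## 2 Related Work

**Backward conformal prediction and e-values.** BCP builds on conformal e-values (Balinsky and Balinsky, 2024; Vovk, 2025). Liu et al. (2026) tighten it with two-valued scores, including the miss indicator that we use. The weighted e-values of Meghrazi and Li (2026) and Bai and Jin (2026) are exact for the true ratio. With estimated ratios, their validity and consistency results are asymptotic.

**Conformal prediction with unknown weights.** Weighted conformal prediction is due to Tibshirani et al. (2019). Lei and Candès (2021) and Wang and Goel (2026) give coverage bounds that are first order in the weight error, and Pournaderi (2026) gives limit laws for parametric ratio models. Qiu et al. (2023) and Yang et al. (2024) obtain asymptotic doubly robust guarantees and show that informative finite-sample guarantees are impossible for unrestricted shifts. Sharper finite-sample results exist for linear classes of shifts (Gibbs et al., 2025) and for group shifts (Bhattacharyya and Barber, 2024). All of these concern a level fixed in advance. Our level is chosen post hoc, and our candidates need no linear or group structure.

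**Second-order bias.** Our running estimate is the augmented weighting estimator of Robins et al. (1994), computed online as in Luedtke and van der Laan (2016). Han and Wang (2013) obtain consistency when any one of several working models is correct. The closest rates are those of Gu et al. (2026) and Gu (2026). They show that the stochastic error of a black-box class need only enter semiparametric estimation through its square, and Gu (2026) combines this with a product of approximation errors; see also Hu and Simchi-Levi (2026). Those results bound estimation error and contain a term $n^{-1/2}$. Exact validity at our price requires control of the bias and the lower tail on the finer scale $1/n$.

**Defensive forecasting.** Choosing predictions against which no bettor can gain is the idea of Vovk et al. (2005b). Kim et al. (2022) showed that a predictor whose residuals are uncorrelated with a class of weights transfers to the corresponding shifts. Our maximum over candidates is in the spirit of Berger and Boos (1994).

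## 3 An E-value for an Unknown Ratio

All proofs are in Appendix A.

**Definition 1 (Setting).** Let $\mathcal Y=\{1,\dots,K\}$, and let $P$ and $\tilde P$ be distributions on $\mathcal X\times\mathcal Y$ with $\tilde P(dx,dy)=w(x)P(dx,dy)$. Here $w$ is unknown and $0\le w\le B$ for a known $B\ge1$. Fix a measurable score $S:\mathcal X\times\mathcal Y\to[0,1]$ and put
$$\mu(x):=\mathbb E_P[S(X,Y)\mid X=x],\qquad D:=\mathbb E_P[w\mu]=\mathbb E_{\tilde P}[S].$$
For $t=1,\dots,N$ draw $(X_t,Y_t)\sim P$, $\tilde X_t\sim\tilde P_X$ and $I_t\sim\mathrm{Bernoulli}(\rho)$, with $\rho\in(0,1]$ known. The label $Y_t$ is observed when $I_t=1$. The test point is $(X_*,Y_*)\sim\tilde P$, and all draws are independent. Write $S_t:=S(X_t,Y_t)$, $n:=\rho N$ and $r:=\sqrt\rho$.

With $\rho=1$ this is a calibration sample of size $n$ together with $n$ unlabeled test inputs. In general $n$ is the expected number of labels. Any bounded score can be rescaled to $[0,1]$.

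**Definition 2 (Candidates).** Let $\mathcal W$ and $\mathcal F$ be finite lists of measurable functions from $\mathcal X$ to $[0,B]$ and to $[0,1]$, with $M:=|\mathcal W|+|\mathcal F|\ge1$. With norms taken under $P_X$ and $\min\emptyset:=\infty$, the misspecification is
$$\delta:=\min\Bigl\{\min_{u\in\mathcal W,\,\nu\in\mathcal F}\|w-u\|_2\|\mu-\nu\|_2,\ \ \min_{u\in\mathcal W}\frac{\|w-u\|_1}{r},\ \ B\min_{\nu\in\mathcal F}\|\mu-\nu\|_1\Bigr\}.$$

Thus $\delta=0$ if $w\in\mathcal W$ or $\mu\in\mathcal F$. The procedure does not use $\delta$. Lists fitted on independent data are covered by conditioning.

**Definition 3 (Bets and e-value).** A *rule* selects, from rounds $1,\dots,t-1$, measurable functions $q_t,f_t:\mathcal X\to[0,1]$, which serve as guesses of $w/B$ and $\mu$. For a function $g$ put
$$V_t(g):=\frac{g(\tilde X_t)}B-q_t(X_t)g(X_t),\qquad U_t(g):=\frac{I_t}{r}\,g(X_t)\bigl(S_t-f_t(X_t)\bigr).$$
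There are $2M+1$ bettors $j$. Each holds the two functions below, where $\sigma\in\{-1,1\}$ and $[\cdot]_r$ denotes clipping to $[-r,r]$.

| bettor $j$ | $g_{j,t}$ | $h_{j,t}$ |
|---|---|---|
| $(u,\sigma)$, $u\in\mathcal W$ | $u/B-q_t$ | $\sigma[u/B-q_t]_r$ |
| $(\nu,\sigma)$, $\nu\in\mathcal F$ | $\sigma r(\nu-f_t)$ | $r(\nu-f_t)$ |
| $0$ | $-\rho f_t$ | $-rq_t$ |

The returns and capitals are
$$\xi_{j,t}:=\frac{V_t(g_{j,t})+U_t(h_{j,t})}{40},\qquad Q_{j,t}:=\prod_{s\le t}(1+\xi_{j,s}).$$
Let $L:=\max_{j\ne0}(\log Q_{j,N})_+$, $L_0:=(\log Q_{0,N})_+$, and
$$\psi_t:=I_tq_t(X_t)\bigl(S_t-f_t(X_t)\bigr)+\frac\rho Bf_t(\tilde X_t),\qquad \Psi:=\sum_{t\le N}\psi_t,\qquad \Lambda:=80rL+2L_0.$$
The *report* and the *e-value* are
$$\hat D:=\frac Bn\bigl((\Psi+\Lambda)_++220\bigr),\qquad E(y):=\frac{S(X_*,y)}{\hat D}.$$

The quantity $B\Psi/n$ is a doubly robust estimate of $D$, and $\Lambda$ is its correction. Consider the bettor who holds the true ratio. Its $V$-bet earns the squared error of $q_t$, which pays for the variance of both bets. Its $U$-bet, for the right sign $\sigma$, earns the bias of the estimate. Bettor $0$ keeps the variance of the estimate proportional to its mean.

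**Theorem 1 (Validity with an unknown ratio).** For every rule and every $\varepsilon\ge0$,
$$\mathbb E\left[\frac{D-\frac32\delta+\varepsilon}{\hat D+\varepsilon}\right]\le1 .$$
In particular, if $w\in\mathcal W$ or $\mu\in\mathcal F$, then $\mathbb E[E(Y_*)]\le1$. More generally, $S(X_*,Y_*)/(\hat D+\varepsilon)$ is an e-value whenever $\frac32\delta\le\varepsilon$.

Since the rule is arbitrary, it may use any domain classifier and any regression method. A poor rule makes the report large but cannot make it invalid. The next rule keeps the report small.

**Definition 4 (Defensive rule).** Let $\pi_0:=1/2$ and $\pi_j:=1/(4M)$ for $j\neq0$. For $z\in[0,1]^2$, let $g_j(x,z)$ and $h_j(x,z)$ be the table entries at $x$ with $(q_t(x),f_t(x))$ replaced by $z$, and put
$$H_t(x,z):=\sum_j\pi_jQ_{j,t-1}\bigl(g_j(x,z),\ r\,h_j(x,z)\bigr)\in\mathbb R^2 .$$
The defensive rule selects $z_t(x)=(q_t(x),f_t(x))$ so that
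$$H_t(x,z_t(x))\cdot(z-z_t(x))\le0\qquad\text{for all }z\in[0,1]^2.\tag{1}$$

A measurable solution exists (Lemma A.3). In each round, this two-dimensional problem needs to be solved only at $X_t$ and $\tilde X_t$.

## 4 Miscoverage Reports and Their Price

**Theorem 2 (Price of validity).** Let
$$\Delta:=\frac{361B}{n}+\frac{160B\log(4M+1)}{\sqrt{nN}}.$$
Under the defensive rule,
$$D-\tfrac32\delta\le\mathbb E[\hat D]\le D+\Delta+3\delta .$$
Moreover, there is a universal $c$ such that for every $x\ge1$, with probability at least $1-4e^{-x}$,
$$|\hat D-D|\le c\Bigl(\sqrt{BDx/n}+Bx/n+\Delta+\delta\Bigr).$$

The expected excess contains no term of order $n^{-1/2}$. The fluctuation $\sqrt{BD/n}$ has the worst-case order of the weighted mean computed with the true ratio.

We now apply the e-value to BCP. For a size $T\in\{1,\dots,K-1\}$, let $\tau(x)$ be the $(T+1)$-th smallest score at $x$. The size-$T$ set is $\mathrm{top}_T(x):=\{y:S(x,y)<\tau(x)\}$, and $m(x,y):=\mathbf 1\{y\notin\mathrm{top}_T(x)\}$ is its miss indicator. With $1/0:=\infty$, the BCP level and set are
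$$\tilde\alpha:=\min\{1,\hat D/\tau(X_*)\},\qquad \hat C:=\{y:E(y)<1/\tilde\alpha\}.$$
When $\tilde\alpha<1$, the set $\hat C$ equals $\mathrm{top}_T(X_*)$.

**Corollary 1 (BCP guarantees).** Use the defensive rule, and suppose that $\delta=0$ for the score on which the procedure is run.

1. Every random $\hat\alpha\in(0,1]$ satisfies $\mathbb E[\mathbf 1\{E(Y_*)\ge1/\hat\alpha\}/\hat\alpha]\le1$. In particular $\mathbb E[\mathbf 1\{Y_*\notin\hat C\}/\tilde\alpha]\le1$, even if $T$ depends on the data.
2. If $T$ is fixed and $D>0$, then $\mathbb E[\tilde\alpha]\le(1+\Delta/D)\,\mathbb E[\min\{1,D/\tau(X_*)\}]$.
3. Fix $T$, run the procedure with $m$ as the score, and let $\beta:=\tilde P(Y\notin\mathrm{top}_T(X))$. Then
$$\mathbb E\bigl[m(X_*,Y_*)/\hat D\bigr]\le1\qquad\text{and}\qquad\beta\le\mathbb E[\hat D]\le\beta+\Delta.$$

The expectation on the right of part 2 is the limit of the identity report of Meghrazi and Li (2026) under the true weights. In part 3 a single number is post-hoc valid, bounds the miscoverage in expectation, and is consistent. Their corresponding statements need the true ratio, together with a covariance condition (their Theorem A.1) or a non-degeneracy condition (their Proposition 1).

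Both terms of $\Delta$ are necessary, even for levels that depend on the test input.

**Theorem 3 (Lower bound).** Let $\beta\in(0,1/2]$, $N\ge16$, $M\ge N^2$ and $2\le B\le\min\{8\beta n,\,4n/\log M\}$. There are a finite $\mathcal X$, a size-$T$ set, a list $\mathcal W$ of $M$ functions into $[0,B]$, and a pair $(P_0,w_0)$ with $w_0\in\mathcal W$ and miscoverage $\beta$, with the following property. Let $\hat\alpha>0$ be any possibly randomized function of the data and $X_*$ such that
$$\mathbb E[m(X_*,Y_*)/\hat\alpha]\le1\qquad\text{for all }(P,w)\text{ with }w\in\mathcal W.$$
Then, under $(P_0,w_0)$,
$$\mathbb E[\hat\alpha]-\beta\ge\max\Bigl\{\frac{B}{40n},\ \frac{\beta B\log M}{48\sqrt{nN}}\Bigr\}.$$
This remains true if $\tilde P_X$ is known. The first bound remains true if $w$ is known.

For fixed $\beta$ and in this range, Corollary 1 and Theorem 3 determine the optimal worst-case price up to a constant factor, jointly in $B$, $M$, $n$ and $N$. It has the same order as for a known ratio exactly when $N\gtrsim n\log^2M$.

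## 5 Model Classes and Representations

Weights are usually fitted in an infinite class. The *pseudo-dimension* of a class is the VC dimension of the sets $\{(x,s):g(x)\ge s\}$, as $g$ ranges over the class. It is finite for clipped log-linear models, and for ReLU networks and tree ensembles of fixed size. We take classes to be countable, for example by using rational parameters, and cover their closures.

**Definition 5 (Lists from classes).** Let $\mathcal W_0$ and $\mathcal F_0$ be countable classes of measurable functions into $[0,B]$ and $[0,1]$, not both empty. Draw further independent inputs $X_1',\dots,X_N'\sim P_X$. For a $[0,1]$-valued $g$, call $(\lfloor Ng(X_i')\rfloor)_{i\le N}$ its pattern. Using fixed enumerations, let $\mathcal W$ contain the first $u\in\mathcal W_0$ for each pattern of $u/B$, and let $\mathcal F$ contain the first $\nu\in\mathcal F_0$ for each pattern of $\nu$.

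**Theorem 4 (Finite pseudo-dimension).** There are universal $c,c'$ such that the following holds. Let $N\ge2$, and let both classes have pseudo-dimension at most $d\ge1$. Run the defensive rule on the lists of Definition 5, and put
$$\hat D':=(1+N^{-2})\Bigl(\hat D+\frac{cBd\log N}{\sqrt{nN}}\Bigr).$$
Suppose that $w$ lies in the $L^1(P_X)$-closure of $\mathcal W_0$, or that $\mu$ lies in that of $\mathcal F_0$. Then $S(X_*,Y_*)/\hat D'$ is an e-value, and
$$D\le\mathbb E[\hat D']\le D+c'\Bigl(\frac Bn+\frac{Bd\log N}{\sqrt{nN}}\Bigr).$$

A list of $2^d$ functions has pseudo-dimension at most $d$. In the range of Theorem 3, this rate is therefore optimal up to the factor $\log N$.

Meghrazi and Li (2026) propose to model the ratio on a representation $\phi(X)$, such as the vector of sorted scores. Our guarantee carries over, and it does not require covariate shift in the original input.

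**Corollary 2 (Reduction).** Let $P$ and $\tilde P$ be any distributions such that the law of $\phi(X)$ under $\tilde P$ has a density $v\le B$ with respect to its law under $P$. Put
$$\mu_\phi(z):=\mathbb E_P[S\mid\phi(X)=z],\qquad R_\phi:=\mathbb E_{\tilde P}[S-\mu_\phi(\phi(X))].$$
Run the defensive rule on the inputs $\phi(X_t)$ and $\phi(\tilde X_t)$, and define $\delta$ with $(v,\mu_\phi)$ in place of $(w,\mu)$. Then $S(X_*,Y_*)/(\hat D+\varepsilon)$ is an e-value for every $\varepsilon\ge\max\{0,R_\phi+\frac32\delta\}$, and
$$\mathbb E[\hat D]\le\mathbb E_{\tilde P}[S]-R_\phi+\Delta+3\delta.$$

When the score is $m$, $R_\phi$ is the reliability shift of Meghrazi and Li. Their Proposition 3 assumes that $v$ is known and that the whole conditional law of the rank of the true label is invariant. For exact validity with $\varepsilon=0$, it is enough here that $R_\phi\le0$ and that $v$ or $\mu_\phi$ is a candidate.

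## 6 Conclusion & Discussion

**Conclusion.** BCP keeps its exact finite-sample guarantees under covariate shift when the density ratio, or the conditional mean of the score, is known only to belong to a class. The price is of second order in the learning error, and its rate is optimal in the range of Theorem 3.

**Limitations.** We assume bounded scores and a known bound on the ratio. Meghrazi and Li (2026) make boundedness assumptions for consistency but not for validity, and Appendix B relaxes ours only in part. Our constants are not optimized: the report is always at least $220B/n$, so it is informative only when $n/B$ is large. We report no experiments. The computation is linear in $M$ for each evaluation of $H_t$, and hence exponential in $d$ in Theorem 4. The lower bound covers $M\ge N^2$ and $B\log M\le4n$, and we do not claim optimality outside this range.

**Open questions.** It would be useful to attain the same price with a polynomial number of calls to a regression oracle. The sharp dependence of the price on a small miscoverage $\beta$ is also unknown, as is the optimal price for short lists.

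## References

- Aliprantis, C. D. and Border, K. C. (2006). *Infinite Dimensional Analysis*, 3rd ed. Springer.
- Bai, T. and Jin, Y. (2026). Conformal selective prediction with general risk control. arXiv:2603.24704.
- Balinsky, A. A. and Balinsky, A. D. (2024). Enhancing conformal prediction using e-test statistics. *COPA*.
- Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89.
- Bhattacharyya, A. and Barber, R. F. (2024). Group-weighted conformal prediction. arXiv:2401.17452.
- Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *JACM* 36.
- Gauthier, E., Bach, F. and Jordan, M. I. (2025). Backward conformal prediction. arXiv:2505.13732.
- Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *JRSS B* 87.
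- Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
- Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. *Biometrika* 100.
- Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
- Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS* 119.
- Lei, L. and Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *JRSS B* 83.
- Liu, J., Zeng, H. and Wei, H. (2026). Improving backward conformal prediction via non-conformity score transformation. arXiv:2602.01733.
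- Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44.
- Meghrazi, A. and Li, Y. (2026). Backward conformal prediction under covariate shift. arXiv:2610.16048.
- Pournaderi, M. (2026). Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052.
- Qiu, H., Dobriban, E. and Tchetgen Tchetgen, E. (2023). Prediction sets adaptive to unknown covariate shift. *JRSS B* 85.
- Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
- Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.
- Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.
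- Vovk, V. (2025). Conformal e-prediction. *Pattern Recognition*.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Vovk, V., Takemura, A. and Shafer, G. (2005b). Defensive forecasting. *AISTATS*.
- Wang, J. and Goel, S. (2026). Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072.
- Yang, Y., Kuchibhotla, A. K. and Tchetgen Tchetgen, E. (2024). Doubly robust calibration of prediction sets under covariate shift. *JRSS B* 86.

# Appendix

## A Proofs and additional results

### A.1 The drift of the bets

Write $\mathbb E_t$ for expectation given rounds $1,\dots,t-1$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_X)$. Put
$$p:=w/B\in[0,1],\qquad a_t:=p-q_t,\qquad b_t:=r(\mu-f_t).$$
For every bounded $g$ determined by the past,
$$\mathbb E_tV_t(g)=\langle g,a_t\rangle,\quad \mathbb E_tU_t(g)=\langle g,b_t\rangle,\quad \mathbb E_tV_t(g)^2\le4\|g\|^2,\quad \mathbb E_tU_t(g)^2\le\|g\|^2.\tag{2}$$
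The third statement follows from Minkowski's inequality and $\mathbb E_t[g(\tilde X_t)^2]/B^2=\langle p,g^2\rangle/B\le\|g\|^2$. Also
$$\mathbb E_t\psi_t=\rho\bigl(\langle q_t,\mu-f_t\rangle+\langle p,f_t\rangle\bigr)=\rho D/B-r\langle a_t,b_t\rangle.\tag{3}$$
We have $|V_t(g)|\le2\|g\|_\infty$ and $|U_t(g)|\le\|g\|_\infty/r$. Hence $|\xi_{j,t}|\le3/40$ for all $j$, and the capitals are positive. Define the *gain*
$$\Gamma_{j,t}:=\mathbb E_t\frac{\xi_{j,t}}{1+\xi_{j,t}}=\mathbb E_t\xi_{j,t}-\mathbb E_t\frac{\xi_{j,t}^2}{1+\xi_{j,t}}.$$

**Lemma A.1 (Drift).** For each $\sigma\in\{-1,1\}$ there are nonrandom numbers $\gamma_j^\sigma\ge0$, $j\ne0$, with sum at most $80$, such that for every rule and every $t$,
$$\sigma\Bigl(\mathbb E_t\psi_t-\frac{\rho D}B\Bigr)\le r\sum_{j\ne0}\gamma^\sigma_j\Gamma_{j,t}+\frac{3\rho\delta}{2B}.\tag{4}$$
Moreover,
$$\mathbb E_t\psi_t^2\le8\,\mathbb E_t\psi_t+200\,\Gamma_{0,t}.\tag{5}$$

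*Proof.* We drop the index $t$ from functions and gains. For $j\ne0$ we have $\|h_j\|\le\|g_j\|$, so (2) gives $\mathbb E_t\xi_j^2\le9\|g_j\|^2/1600$. Since $1+\xi_j\ge37/40$ and $9/37\le1/4$,
$$40\Gamma_j\ge\langle g_j,a\rangle+\langle h_j,b\rangle-\tfrac14\|g_j\|^2.$$

*Weight candidates.* Let $j=(u,\sigma)$ and $e:=p-u/B$, so that $g:=g_j=a-e$. Since $|b|\le r$ and $(|g|-r)_+\le g^2/(4r)$, we have $|\langle g-[g]_r,b\rangle|\le\frac14\|g\|^2$. Also $\langle g,a\rangle-\frac12\|g\|^2=\frac12(\|a\|^2-\|e\|^2)$. Therefore
$$40\Gamma_{u,\sigma}\ge\sigma\langle a-e,b\rangle+\tfrac12\bigl(\|a\|^2-\|e\|^2\bigr).\tag{6}$$

*Regression candidates.* Let $j=(\nu,\sigma)$ and $e':=r(\mu-\nu)$, so that $h_j=b-e'$ and $g_j=\sigma h_j$. Completing the square in the same way gives
$$40\Gamma_{\nu,\sigma}\ge\sigma\langle a,b-e'\rangle+\tfrac12\bigl(\|b\|^2-\|e'\|^2\bigr).\tag{7}$$

*Proof of (4).* By (3), it suffices to bound $\sigma\langle a,b\rangle$, for each sign, by a nonrandom nonnegative combination of gains with total weight at most $80$, plus $3r\delta/(2B)$. From (6) and (7),
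$$\sigma\langle a,b\rangle\le40\Gamma_{u,\sigma}+\tfrac12\|e\|^2+|\langle e,b\rangle|,\tag{8}$$
$$\sigma\langle a,b\rangle\le40\Gamma_{\nu,\sigma}+\tfrac12\|e'\|^2+|\langle a,e'\rangle|.\tag{9}$$
We distinguish which term attains the minimum in Definition 2.

If $\delta=\|w-u\|_1/r$, then $|e|\le1$ and $|b|\le1$ show that the last two terms of (8) total at most $\frac32\|e\|_1=3r\delta/(2B)$.

If $\delta=B\|\mu-\nu\|_1$, then $|e'|\le1$ and $|a|\le1$ show that the last two terms of (9) total at most $\frac32\|e'\|_1=3r\delta/(2B)$.

Otherwise $\delta>0$, and $\|e\|\|e'\|=r\delta/B$ for some $u$ and $\nu$. Suppose first that $s:=\|e\|/\|e'\|\le1$. Averaging (7) over the two signs gives $\frac12\|b\|^2\le20(\Gamma_{\nu,1}+\Gamma_{\nu,-1})+\frac12\|e'\|^2$. Hence
$$|\langle e,b\rangle|\le\frac s2\|b\|^2+\frac{\|e\|^2}{2s}\le20s(\Gamma_{\nu,1}+\Gamma_{\nu,-1})+\|e\|\|e'\|.$$
Insert this in (8) and use $\|e\|^2\le\|e\|\|e'\|$. The total weight is $40+40s\le80$, and the remainder is at most $\frac32\|e\|\|e'\|$. If $s>1$, the same argument applies with (6) and (9) in place of (7) and (8).

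*Proof of (5).* Put
$$A:=I_tq(X_t)S_t+\rho f(\tilde X_t)/B\in[0,2],\qquad G:=q(X_t)f(X_t)\in[0,1],\qquad k:=\rho\langle q,f\rangle.$$
Then $\psi_t=A-I_tG$ and $40\xi_0=(I_t+\rho)G-A$. In particular, $\mathbb E_tA=\mathbb E_t\psi_t+k$ and $|\xi_0|\le2/40$. Using $(x-y)^2\le x^2+y^2$ for $x,y\ge0$,
$$\mathbb E_t\psi_t^2\le2\mathbb E_tA+k=2\mathbb E_t\psi_t+3k,\qquad \mathbb E_t(40\xi_0)^2\le2\mathbb E_tA+4k.$$
As $k$ and $\mathbb E_tA$ are nonnegative,
$$40\Gamma_0\ge2k-\mathbb E_tA-\frac{2\mathbb E_tA+4k}{38}\ge\frac95k-\frac65\mathbb E_tA=\frac35k-\frac65\mathbb E_t\psi_t.$$
Thus $3k\le6\mathbb E_t\psi_t+200\Gamma_0$, which gives (5). ∎

### A.2 Validity

Put $\Theta:=nD/B$, $\Theta_\delta:=3n\delta/(2B)$ and $\lambda_0:=1/200$.

**Lemma A.2 (Laplace transforms).** For every rule and $0\le\lambda\le\lambda_0$,
$$\mathbb E\,e^{-\lambda(\Psi+\Lambda)}\le e^{-(\lambda-16\lambda^2)(\Theta-\Theta_\delta)},\tag{10}$$
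$$\mathbb E\,e^{\lambda(\Psi-2\Lambda)}\le e^{(\lambda+16\lambda^2)(\Theta+\Theta_\delta)}.\tag{11}$$

*Proof.* Fix $\sigma$. Let $\ell:=\lambda+16\sigma\lambda^2\ge0$, $s_0:=400\lambda^2$, and $s_j:=\ell r\gamma_j^\sigma$ for $j\ne0$. Then
$$\sum_js_j\le80\cdot\frac{1.08}{200}+\frac1{100}<\frac12.$$
We have $\mathbb E_t(1+\xi_{j,t})^{-1}=1-\Gamma_{j,t}\le e^{-\Gamma_{j,t}}$. Since $|\psi_t|\le2$ and $e^x\le1+x+x^2$ for $|x|\le1$, we also have
$$\log\mathbb E_te^{2\sigma\lambda\psi_t}\le2\sigma\lambda\mathbb E_t\psi_t+4\lambda^2\mathbb E_t\psi_t^2.$$
Apply Hölder's inequality with the weights $1/2$ and $(s_j)$, which sum to less than one. Then apply (5) and (4):
$$\begin{aligned}
\log\mathbb E_t\Bigl[e^{\sigma\lambda\psi_t}\prod_j(1+\xi_{j,t})^{-s_j}\Bigr]
&\le\sigma\lambda\mathbb E_t\psi_t+2\lambda^2\mathbb E_t\psi_t^2-\sum_js_j\Gamma_{j,t}\\
&\le\ell\Bigl(\sigma\mathbb E_t\psi_t-r\sum_{j\ne0}\gamma_j^\sigma\Gamma_{j,t}\Bigr)\\
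&\le\ell\,\frac{\sigma\Theta+\Theta_\delta}{N}.
\end{aligned}$$
Iterating over $t$ gives
$$\mathbb E\Bigl[e^{\sigma\lambda\Psi}\prod_jQ_{j,N}^{-s_j}\Bigr]\le e^{\ell(\sigma\Theta+\Theta_\delta)}.$$
Finally, $\sum_js_j\log Q_{j,N}\le80\ell rL+2\lambda L_0$. This is at most $\lambda\Lambda$ for $\sigma=-1$, and at most $2\lambda\Lambda$ for $\sigma=1$. ∎

**Proof of Theorem 1.** If $D':=D-\frac32\delta\le0$, the ratio in the theorem is at most one and there is nothing to prove. So assume $\Theta':=\Theta-\Theta_\delta=nD'/B>0$. Let
$$Z:=(\Psi+\Lambda)_+,\qquad\varphi(\lambda):=\frac{1-e^{-220\lambda}}{220}.$$
We claim that
$$\mathbb Ee^{-\lambda Z}\le e^{-\Theta'\varphi(\lambda)}\qquad\text{for all }\lambda\ge0.$$
For $\lambda\le\lambda_0$ this follows from (10), because $\varphi(\lambda)\le\lambda/(1+110\lambda)\le\lambda-16\lambda^2$. For $\lambda>\lambda_0$, use $\mathbb Ee^{-\lambda Z}\le\mathbb Ee^{-\lambda_0Z}$, then (10), and then $\lambda_0-16\lambda_0^2=0.0046>1/220\ge\varphi(\lambda)$.

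Since $\varphi'(\lambda)=e^{-220\lambda}$, the claim yields
$$\mathbb E\frac{D'}{\hat D}=\mathbb E\frac{\Theta'}{Z+220}=\int_0^\infty\Theta'e^{-220\lambda}\,\mathbb Ee^{-\lambda Z}\,d\lambda\le\int_0^\infty\Theta'\varphi'(\lambda)e^{-\Theta'\varphi(\lambda)}\,d\lambda\le1.$$
With $y:=D'/\hat D$ we have
$$\frac{D'+\varepsilon}{\hat D+\varepsilon}=\frac{(D'+\varepsilon)y}{D'+\varepsilon y}.$$
The right side is concave and increasing in $y$ and equals one at $y=1$, so Jensen's inequality gives the stated bound. The e-value statements follow because $S(X_*,Y_*)$ has mean $D$ and is independent of $\hat D$. ∎

### A.3 The price

**Lemma A.3 (Capital).** The defensive rule has a measurable version. Under it,
$$\sum_{j\ne0}\mathbb EQ_{j,N}\le4M\qquad\text{and}\qquad\mathbb EQ_{0,N}\le2.$$

*Proof.* Let $\Pi$ be the Euclidean projection onto $[0,1]^2$. Condition (1) says that $z_t(x)$ is a fixed point of $z\mapsto\Pi(z+H_t(x,z))$. This map is continuous, so a fixed point exists by Brouwer's theorem. The function $|z-\Pi(z+H_t(x,z))|$ is continuous in $z$ and jointly measurable in $x$ and the past. By the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19), it has a measurable minimizer over the square, and this minimizer is a fixed point.

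By (2),
$$40\,\mathbb E_t\sum_j\pi_j(Q_{j,t}-Q_{j,t-1})=\int H_t(x,z_t(x))\cdot\bigl((p(x),\mu(x))-z_t(x)\bigr)\,P_X(dx).$$
The integrand is nonpositive by (1). So $\sum_j\pi_jQ_{j,t}$ is a nonnegative supermartingale that starts at one. ∎

**Proof of Theorem 2.** The lower bound on $\mathbb E\hat D$ follows from Theorem 1 and Jensen's inequality.

For the upper bound, $e^L\le1+\sum_{j\ne0}Q_{j,N}$ and $e^{L_0}\le1+Q_{0,N}$. Lemma A.3 and Jensen's inequality give
$$\mathbb EL\le\log(4M+1),\qquad\mathbb EL_0\le\log3.$$
Since $\xi/(1+\xi)\le\log(1+\xi)$, we have $\sum_t\mathbb E\Gamma_{j,t}\le\mathbb E\log Q_{j,N}\le\mathbb EL$ for $j\neq0$. Summing (4) over $t$ with $\sigma=1$ therefore gives
$$\mathbb E\Psi\le\Theta+\Theta_\delta+80r\,\mathbb EL.$$
For the negative part, Jensen's inequality and (10) give
$$\mathbb E(\Psi+\Lambda)_-\le200\log\bigl(1+\mathbb Ee^{-\lambda_0(\Psi+\Lambda)}\bigr)\le200\log\bigl(1+e^{\Theta_\delta/200}\bigr)\le200\log2+\Theta_\delta.$$
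Adding these bounds,
$$\mathbb E(\Psi+\Lambda)_++220\le\Theta+2\Theta_\delta+160r\log(4M+1)+361.$$
Multiply by $B/n$ and use $r/n=1/\sqrt{nN}$ to obtain $\mathbb E\hat D\le D+\Delta+3\delta$.

For the tail bound, take $\lambda:=\min\{\lambda_0,\sqrt{x/(\Theta+\Theta_\delta)}\}$ and apply Markov's inequality to (10) and (11). With probability at least $1-2e^{-x}$,
$$\begin{aligned}
|\Psi+\Lambda-\Theta|&\le3\Lambda+\Theta_\delta+16\lambda(\Theta+\Theta_\delta)+x/\lambda\\
&\le3\Lambda+\Theta_\delta+17\sqrt{x(\Theta+\Theta_\delta)}+200x.
\end{aligned}$$
By Lemma A.3 and Markov's inequality, with probability at least $1-2e^{-x}$ we also have $L\le\log(4M)+x$ and $L_0\le\log2+x$. Since $\Theta\ge0$, taking the positive part of $\Psi+\Lambda$ does not increase its distance to $\Theta$. Use $\sqrt{x\Theta_\delta}\le x+\Theta_\delta$, add $220$, and multiply by $B/n$. ∎

**Proof of Corollary 1.** Part 1 follows from Theorem 1 and the pointwise inequality $\mathbf 1\{e\ge1/\alpha\}/\alpha\le e$.

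For part 2, $\hat D$ is independent of $X_*$, so concavity gives $\mathbb E\tilde\alpha\le\mathbb E\min\{1,(D+\Delta)/\tau(X_*)\}$. Now use $\min\{1,cy\}\le c\min\{1,y\}$ for $c\ge1$.

Part 3 is Theorems 1 and 2 for the score $m$, for which $D=\beta$. ∎

### A.4 The lower bound

We perturb the ratio and the regression function in the same hidden direction, as in Robins et al. (2009). The following inequality turns this into a bound on the expected level.

**Lemma A.4.** Let $\mathcal L\ge0$ and $\hat\alpha>0$ be random variables with $\mathbb E_0\mathcal L=1$ and $\beta'\,\mathbb E_0[\mathcal L/\hat\alpha]\le1$, where $\beta'>0$. Then $\mathbb E_0\hat\alpha\ge\beta'/\mathbb E_0\mathcal L^2$.

*Proof.* Write $\mathcal L=(\mathcal L/\hat\alpha)^{1/3}\hat\alpha^{1/3}(\mathcal L^2)^{1/3}$. Hölder's inequality gives $1\le\mathbb E_0[\mathcal L/\hat\alpha]\;\mathbb E_0\hat\alpha\;\mathbb E_0\mathcal L^2$. ∎

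**Proof of Theorem 3.** *Construction.* Let $\mathcal Z:=\{-1,1\}^{M-1}$ and $\mathcal X:=\mathcal Z\cup\{\star\}$. The size-$T$ set is $\{1,\dots,T\}$ at every input, and the label is $1$ or $K$. A hypothesis is then specified by $P_X$, by $\tilde P_X$ and by the conditional miss probability $\mu$.

Under every hypothesis, $\tilde P_X$ is uniform on $\mathcal Z$, $P_X(\star)=1-2/B$, $w(\star)=0$ and $\mu(\star)=\beta$. Let
$$\eta^2:=\frac{B\log M}{16N},\qquad\zeta^2:=\frac{B\log M}{16n},\qquad\text{so that }\eta\le\zeta\le\tfrac12.$$
On $\mathcal Z$, hypothesis $0$ has $P_X=(2/B)\tilde P_X$, $w_0=B/2$ and $\mu=\beta$. For $1\le j\le M-1$, hypothesis $j$ has
$$P_X(dx)=\frac2B(1-\eta x_j)\tilde P_X(dx),\qquad w_j(x)=\frac{B}{2(1-\eta x_j)},\qquad \mu_j(x)=\beta\bigl(1+\zeta(x_j+\eta)\bigr).$$
Then $w_j\le B$ and $0\le\mu_j\le1$. The test miscoverage under hypothesis $j$ is $\beta':=\beta(1+\eta\zeta)$. The calibration miss rate on $\mathcal Z$ is still $\beta$, because $x_j$ has mean $-\eta$ there. Let $\mathcal W:=\{w_0,\dots,w_{M-1}\}$.

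*Likelihood ratios.* Consider the law of the data and $X_*$ under hypothesis $j$, conditional on a miss at the test point. Let $\mathcal L_j$ be its density with respect to the law of the data and $X_*$ under hypothesis $0$. Validity under hypothesis $j$ says that $\beta'\mathbb E_0[\mathcal L_j/\hat\alpha]\le1$. The average $\mathcal L$ of $\mathcal L_1,\dots,\mathcal L_{M-1}$ therefore satisfies the assumptions of Lemma A.4.

The density $\mathcal L_j$ is a product of one factor for each round and the factor $\mu_j(X_*)/\beta'$. In a round, condition on $\mathbf 1\{X_t\in\mathcal Z\}$, on $I_t$, and on the label if it is observed. These variables have the same joint law under all hypotheses, so the factor has conditional mean one. Given them, the factor depends only on coordinate $j$ of $X_t$, and the coordinates are independent under hypothesis $0$. The test factor also has mean one and depends only on coordinate $j$. Hence
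$$\mathbb E_0[\mathcal L_i\mathcal L_j]=1\qquad\text{for }i\ne j.$$

Since $(1-\eta x_j)(x_j+\eta)=(1-\eta^2)x_j$, the second moment of a round's factor is
$$1-\frac2B+\frac2B\,\mathbb E_{\tilde P_X}\Bigl[(1-\eta x_j)^2\Bigl(1+\rho\frac{(\mu_j-\beta)^2}{\beta(1-\beta)}\Bigr)\Bigr]\le1+\frac2B(\eta^2+\rho\zeta^2).$$
The test factor has second moment at most $1+\zeta^2\le5/4$. Thus
$$\mathbb E_0\mathcal L_j^2\le\frac54\exp\Bigl(\frac2B(N\eta^2+n\zeta^2)\Bigr)=\frac54M^{1/4},$$
and
$$\mathbb E_0\mathcal L^2\le1+\frac{5M^{1/4}}{4(M-1)}\le1+\frac43N^{-3/2}\le1+\frac{\eta\zeta}2 .$$
The last step uses $\eta\zeta\ge(\log N)/(4N)$, together with $\sqrt N\log N\ge32/3$ for $N\ge16$. Lemma A.4 now gives
$$\mathbb E_0\hat\alpha\ge\beta\,\frac{1+\eta\zeta}{1+\eta\zeta/2}\ge\beta+\frac{\beta\eta\zeta}3=\beta+\frac{\beta B\log M}{48\sqrt{nN}}.$$

*Known ratio.* Keep $P_X$ and $w_0$ from hypothesis $0$, and take $\mu=\beta(1+s)$ on $\mathcal Z$ with $s:=B/(8\beta n)\le1$. The corresponding density satisfies
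$$\mathbb E_0\mathcal L^2=\Bigl(1+\frac{2\rho}{B}\cdot\frac{\beta s^2}{1-\beta}\Bigr)^N\le e^{4n\beta s^2/B}=e^{s/2}.$$
The function $(1+s)e^{-s/2}$ is concave on $[0,1]$, equals $1$ at $s=0$, and exceeds $6/5$ at $s=1$. So Lemma A.4 with $\beta'=\beta(1+s)$ gives
$$\mathbb E_0\hat\alpha\ge\beta(1+s/5)=\beta+\frac B{40n}.$$
All hypotheses share the same $\tilde P_X$, and this last comparison uses only $w_0$. ∎

### A.5 Classes and representations

We use two standard facts (see Blumer et al., 1989).

- *Sauer's lemma.* A class of sets of VC dimension at most $d$ has at most $(k+1)^d$ traces on $k$ points.
- *The net theorem.* Let a countable class of sets have at most $J$ traces on any $2N$ points, and let $N\theta\ge8$. Then, with probability at least $1-2J2^{-N\theta/2}$, an i.i.d. sample of size $N$ meets every set in the class that has probability greater than $\theta$.

**Proof of Theorem 4.** A pattern is determined by the $N^2$ indicators $\mathbf 1\{g(X_i')\ge k/N\}$ with $1\le i,k\le N$. Sauer's lemma gives $M\le2(N^2+1)^d$.

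Let $(g^\star,\mathcal G)$ be $(w/B,\mathcal W_0/B)$ or $(\mu,\mathcal F_0)$, whichever satisfies the closure assumption. Fix $g^\circ\in\mathcal G$ with $\|g^\circ-g^\star\|_1\le1/N$. The sets
$$A_g:=\{g\ge g^\circ+1/N\}\cup\{g<g^\circ-1/N\},\qquad g\in\mathcal G,$$
have at most $(2N+1)^{2d}$ traces on $2N$ points. Take $\theta:=c_1d(\log N)/N$, with a universal $c_1$ large enough that the net theorem applies with failure probability at most $N^{-3}$.

Let $g$ be the listed function with the same pattern as $g^\circ$. Then $|g-g^\circ|<1/N$ at every $X'_i$, so $A_g$ contains no sample point. Outside the failure event, $P_X(A_g)\le\theta$, and hence $\|g-g^\star\|_1\le\theta+2/N$. Since $Nr=\sqrt{nN}$, a suitable universal $c$ then gives
$$\tfrac32\delta\le\frac{3B(\theta+2/N)}{2r}\le\varepsilon:=\frac{cBd\log N}{\sqrt{nN}}.$$

Now condition on $X_1',\dots,X_N'$. Outside the failure event, Theorem 1 bounds the conditional mean of $D/(\hat D+\varepsilon)$ by one. On the failure event, this ratio is at most $n/(220B)\le N$. So $\mathbb E[D/(\hat D+\varepsilon)]\le1+N^{-2}$. This proves validity, and $D\le\mathbb E\hat D'$ follows by Jensen's inequality.

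Finally, $\delta\le B/r$ always, so $\mathbb E\delta\le\varepsilon+B/(rN^3)$. The upper bound follows from Theorem 2, the bound on $M$, and $N^{-2}D\le B/n$. ∎

**Proof of Corollary 2.** The bounds on $\hat D$ in Theorems 1 and 2 use only two properties of the distributions. First, $S_t\in[0,1]$ has conditional mean $\mu$ given the calibration input. Second, the test inputs have density $w\le B$ with respect to the calibration inputs. Both properties hold for the inputs $\phi(X)$, with $\mu_\phi$ and $v$. The two theorems therefore apply with
$$D=\mathbb E_P[v(\phi(X))\mu_\phi(\phi(X))]=\mathbb E_{\tilde P}[S]-R_\phi.$$
The condition on $\varepsilon$ gives $\mathbb E_{\tilde P}[S]\le D-\frac32\delta+\varepsilon$, so Theorem 1 gives validity. Theorem 2 gives the bound on the mean. ∎

## B Two variations of the setting

**Unbounded ratios.** Suppose that $w\le B$ holds only on a known set $\mathcal X_0$, and that the score vanishes outside $\mathcal X_0$. Multiply the candidates by $\mathbf 1_{\mathcal X_0}$, and take $q_t=f_t=0$ outside $\mathcal X_0$, which solves (1) there. Every function in Appendices A.1–A.3 then vanishes outside $\mathcal X_0$. Those proofs never use $\mathbb E_Pw=1$, so they apply with $w\mathbf 1_{\mathcal X_0}$ in place of $w$.

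For a list $\mathcal W$ of unbounded ratios that contains $w$, we may take $\mathcal X_0:=\{x:\max_{u\in\mathcal W}u(x)\le B\}$ and use the score $S\mathbf 1_{\mathcal X_0}$. The e-value is then exactly valid. Outside $\mathcal X_0$, BCP returns all labels at level one.

**A fixed number of labels.** Suppose we have $n_0\le N$ labeled points and, separately, $N$ unlabeled inputs from each distribution. Set $\rho:=n_0/(2N)$, draw the $I_t$, and use a fresh labeled point whenever $I_t=1$. By the Chernoff bound, the labels run out with probability at most $e^{-n_0/6}$. In that event we report $B(9N+220)/n$, which exceeds every possible value of $\hat D$. Validity is preserved, and the price increases by at most $e^{-n_0/6}B(9N+220)/n$.
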